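# Near-Optimal Control for Network Coding Broadcast with Any Number of Receivers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A base station broadcasts a file to $N$ receivers over i.i.d. ON/OFF channels whose current states it knows. It applies random linear network coding within batches of $K$ packets, and the receivers accept the batches in order. Skevakis and Lambadaris showed that the Least Received (LR) policy minimizes the expected file transfer completion time when $N=2$. Later work claimed the same for every $N$.

We show that this claim is false for every $N\ge3$, and we prove a guarantee that holds in its place. The expected completion time of LR is at most $1+C/\sqrt K$ times that of the best causal policy, where $C$ does not depend on $N$, the file size or the connectivity probability. The order $1/\sqrt K$ is attained as $K\to\infty$, for each fixed $N\ge3$ and connectivity probability in $(0,1)$, whenever the file has at least two batches. We also give a formula for the optimal completion time with uniform relative error $O(1/\sqrt K)$, and we show that the ratio of LR to the optimum tends to 1 as $N\to\infty$ at fixed connectivity probability.

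## I. Introduction

Random linear network coding (RLNC) lets one transmission help many receivers, even if they have lost different packets. It therefore shortens broadcasts over unreliable channels [1]. Decoding a combination of an entire file is expensive, so the file is usually cut into batches that are coded separately. This creates a scheduling problem, since the receivers connected in a slot may be waiting for different batches.

Skevakis and Lambadaris [2] introduced the *Least Received (LR)* policy, which sends the earliest batch wanted by a connected receiver. In [3] they showed that LR minimizes the expected completion time for two receivers, and conjectured this for all $N$. Skevakis, Lambadaris and Halabian [4, Theorem II.1] stated the conjecture as a theorem, and the claim also appears in [5]. It is incorrect, as Section IV shows.

In this work we a) *prove that LR is within a factor $1+C/\sqrt K$ of optimal for any number of receivers*, where $K$ is the batch size and $C$ is an absolute constant (Theorem 1), and b) *prove that the order $1/\sqrt K$ is exact* for every fixed $N\ge3$ and connectivity probability, when $K$ is large and there are at least two batches (Theorem 3). Both results are for the model of [3], in which the channels are i.i.d. and a policy sees their present but not their future. For $N=2$, we also strengthen the result of [3] to stochastic order and to symmetric correlated channels (Theorem 2).

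Related studies mostly concern a single batch. Swapna, Eryilmaz and Shroff [6] showed that $K$ must grow at least like $\ln N$ for the throughput to stay bounded away from zero. Yang and Shroff [7] found the limiting throughput by large deviations, and our function $f$ below is a Chernoff bound of the same kind. Xie and Weber [8] studied moments of the delay. Such estimates bound the completion time of LR from above. However, comparing them with the time needed by a single receiver gives a ratio that is unbounded in $N$ for every $K$. The main task is to limit what an arbitrary policy can gain by interleaving batches and reacting to the channels. We do this by measuring progress on a random sample of receivers that the policy does not know.

Section II describes the system. Section III proves the guarantees for LR. Section IV constructs policies that outperform LR, and Section V concludes.

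## II. System Model

We use the model of [3]. The file has $F=BK$ packets, split into $B$ batches of $K$ packets. The number $K$ is the *coding window size*. In each slot each receiver is connected with probability $p\in(0,1)$, independently across receivers and slots. We put $q=1-p$.

A receiver that has accepted $x$ packets has *batch ID* $h(x)=\lfloor x/K\rfloor+1$. Thus ID $B+1$ means that it has finished. In each slot the base station observes which receivers are connected and sends an encoded packet of one batch $u\le B$. Each connected receiver with ID $u$ is *served*, that is, it accepts one packet. All other receivers gain nothing. Any $K$ encoded packets of a batch suffice to decode it. Idling is written $u=B+1$.

A *policy* may use the history, the current channel states and independent randomness. Its completion time $T$ is the first time at which all receivers have finished. LR chooses the smallest batch ID among the connected receivers.

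## III. Near-Optimality of the LR Policy

### A. MDP formulation and main theorem

The system is a Markov decision process (MDP) with state $x\in\{0,\dots,F\}^N$, the vector of accepted packets. Slot $t$ takes $x(t)$ to $x(t+1)$ and has unit cost. Let $V^\pi(x)$ be the expected completion time of a policy $\pi$ from $x$. We write $V^\pi=V^\pi(0)$ and $V^*=\inf_\pi V^\pi$. Until completion, LR delivers a packet with probability at least $p$ in each slot, so $V^{LR}<\infty$. We only need to consider policies with $V^\pi<\infty$.

The *waste* $w_t$ is the number of receivers that are connected but not served in slot $t$, finished receivers included. By Wald's identity, every stopping time $\rho\le T$ satisfies

$$\mathbb E\sum_{t<\rho}w_t=Np\,\mathbb E\rho-\mathbb E\sum_i x_i(\rho).\tag{1}$$

Let $\mathrm{NB}(k)$ be the number of Bernoulli($p$) trials needed for $k$ successes, with $\mathrm{NB}(0)=0$. Subscripts denote independent copies. Put $m(k,n)=\mathbb E\max_{i\le n}\mathrm{NB}_i(k)$. Clearly $V^*\ge m(F,N)\ge F/p$.

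For real $k,y\ge0$ define

$$\lambda(\theta)=-\ln(q+pe^{-\theta}),\qquad \Lambda=\ln\frac1q,\qquad f(k,y)=\inf_{\theta>0}\frac{\theta k+y}{\lambda(\theta)}.$$

Finally, let $\ell=\max\{0,\ln(Np)\}$, $\tau=f(K,\ell)$ and

$$\Gamma=\max_{1\le r\le B}\big\{(B-r)\tau+f(rK,\ln N)\big\},\qquad \mathcal E=\sqrt{B\Gamma/p},$$

where $r$ ranges over integers. Informally, the first $B-r$ batches take time $\tau$ each, and the slowest of the $N$ receivers determines the time for the rest.

**Theorem 1.** *There is an absolute constant $C$ such that, for all $N,K,B\ge1$ and $p\in(0,1)$,*

$$\Gamma-C\mathcal E\le V^*\le V^{LR}\le\Gamma+C\mathcal E\tag{2}$$

*and*

$$\frac{V^{LR}}{V^*}\le1+\frac{C}{\sqrt{K+p\ell/\Lambda}}\le1+\frac C{\sqrt K}.\tag{3}$$

We will see that $\mathcal E\le\Gamma/\sqrt K$, so (2) determines $V^*$ up to a uniform relative error $O(1/\sqrt K)$. For fixed $p$, (3) gives the ratio $1+O(1/\sqrt{K+\ln N})$. This tends to 1 with $N$ even when $K=1$.

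### B. Proof of Theorem 1

In this proof $C$ denotes an absolute constant that may change from line to line. We make no attempt to optimize it.

#### 1) Estimates for a single batch

We have $f(k,0)=k/p$ and $f(0,y)=y/\Lambda$. As an infimum of nonnegative linear functions, $f$ is nondecreasing, concave, homogeneous of degree one and superadditive in $(k,y)$. For fixed $y$ it is subadditive in $k$, because it is concave and nonnegative. In particular,

$$\Gamma\ge B\tau,\qquad \Gamma\ge f(F,\ln N),\qquad p\tau\ge K+p\ell/\Lambda.\tag{4}$$

Hence $B/p\le B\sqrt{\tau/p}\le\mathcal E\le\Gamma/\sqrt K$.

**Lemma 1.** *Write $f=f(k,y)$. Then*

$$f-k/p\le\sqrt{2yf/p}.\tag{5}$$

*Moreover, $\sqrt{pf}$ is 2-Lipschitz in each of $\sqrt k$ and $\sqrt y$. Thus, if $|\sqrt k-\sqrt{k'}|+|\sqrt y-\sqrt{y'}|\le a$, then*

$$|f(k',y')-f|\le4a\sqrt{f/p}+4a^2/p.\tag{6}$$

*Proof.* We may assume $f>0$. For all $\theta\ge0$ we have $f\lambda(\theta)\le\theta k+y$ and $\lambda(\theta)\ge p(\theta-\theta^2/2)$. The choice $\theta=1-k/(pf)$ gives (5).

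Next take $\theta=\Lambda+\ln(1/\delta)$ with $0<\delta\le1$. Since $\Lambda\ge p$,

$$\lambda(\theta)=\Lambda-\ln(1+p\delta)\ge(1-\delta)\Lambda,\qquad \theta/\Lambda\le1/(p\delta).$$

Therefore $f-y/\Lambda\le\delta f+k/(p\delta)$. For $k>0$ we choose $\delta=\sqrt{k/(pf)}$ and get

$$f-f(0,y)\le2\sqrt{kf/p}.\tag{7}$$

By concavity, $\partial_yf\le(f-k/p)/y$ and $\partial_kf\le(f-f(0,y))/k$ wherever the derivatives exist. Together with (5) and (7), this bounds the derivatives of $\sqrt{pf}$ in $\sqrt y$ and $\sqrt k$ by $\sqrt2$ and $2$. Inequalities (5) and (7) also give continuity at $y=0$ and $k=0$. ∎

**Lemma 2.** *For integers $k,n\ge1$,*

$$m(k,n)\ge f(k,\ln n)-C\sqrt{f(k,\ln n)/p}.$$

*Proof.* Put $k_0=((\sqrt k-4)^+)^2$. Let $y\ge0$, $t=\lfloor f(k_0,y)\rfloor$ and $S\sim\mathrm{Bin}(t,p)$. We first show that

$$\mathbb P(\mathrm{NB}(k)>t)=\mathbb P(S<k)\ge e^{-y}/2.\tag{8}$$

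If $k_0=0$, then $\mathbb P(S=0)=q^t\ge e^{-y}$. Otherwise let $\mu=(\sqrt k-2)^2$, so that $k-\mu$ and $\mu-k_0$ are both at least $2\sqrt\mu$. If $tp\le\mu$, Chebyshev's inequality gives (8).

If $tp>\mu$, choose $\theta>0$ so that the binomial law $\mathbb P_\theta(S=s)=\mathbb P(S=s)e^{-\theta s+t\lambda(\theta)}$ has mean $\mu$. Then $\mathbb P_\theta(k_0\le S<k)\ge3/4$. On this event $\theta S-t\lambda(\theta)\ge-y$, which proves (8).

Now let $X=\max\{k/p,\mathrm{NB}_1(k),\dots,\mathrm{NB}_n(k)\}$. Since $\operatorname{Var}\mathrm{NB}(k)\le k/p^2$, we have $\mathbb EX\le m(k,n)+\sqrt k/p$. For every $v\ge0$,

$$\mathbb P\Big(\sqrt{pX}<\sqrt{pf(k,\ln n)}-8-2\sqrt v\Big)\le\exp(-e^v/2).$$

For $v\le\ln n$ this follows from Lemma 1 and (8) with $y=\ln n-v$. For $v>\ln n$ the event is empty, again by Lemma 1. Integration gives $\mathbb E\sqrt{pX}\ge\sqrt{pf(k,\ln n)}-C$. Jensen's inequality and $k\le pf(k,\ln n)$ finish the proof. ∎

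#### 2) Upper bound for LR

Let $\theta_0$ attain the infimum in $\tau'=f(K,\ell+1)$, and put $\lambda_0=\lambda(\theta_0)$. The minimizer exists because the ratio diverges at $0$ and at $\infty$. Using $\theta_0$ in the definition of $\tau$, and then (6), gives

$$1/\lambda_0\le\tau'-\tau\le C\sqrt{\tau/p}.\tag{9}$$

Run LR, and define

$$Y_j(t)=\sum_{i:\,x_i(t)<jK}e^{\theta_0(jK-x_i(t))},\qquad Q=\frac1{4p}.$$

Each $Y_j$ is nonincreasing in $t$. Set $\rho_0=0$ and $\rho_B=T$. For $1\le j<B$, let $\rho_j$ be the first $t\ge\rho_{j-1}$ with $Y_j(t)\le Q$. *Phase $j$* consists of the slots $\rho_{j-1}\le t<\rho_j$.

In phase $j$, call receiver $i$ *active* if $x_i<jK$, and let $L_t$ be the number of receivers with $x_i<(j-1)K$. Then $L_t\le Y_{j-1}(t)\le Q$. We introduce a clock that advances in slot $t$ by

$$\kappa_t=1-2pL_t\in[1/2,1].$$

For every active $i$ and every $\theta>0$, we claim that

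$$\mathbb E\big[e^{-\theta(x_i(t+1)-x_i(t))}\mid\text{past}\big]\le e^{-\lambda(\theta)\kappa_t}.\tag{10}$$

Receiver $i$ is served if it is connected and no other receiver counted by $L_t$ is connected. This has probability at least $p(1-pL_t)$. With $\lambda=\lambda(\theta)$, the left side of (10) is therefore at most $e^{-\lambda}(1+pL_t(e^\lambda-1))$. This settles the case $L_t=0$. If $L_t\ge1$, then $p\le1/4$, so $e^\lambda-1\le2\lambda$, and (10) follows.

*Time missed by the clock.* By (10), the conditional mean of $Y_{j-1}$ is multiplied by at most $e^{-\lambda_0/2}$ in each slot of phase $j$. Hence

$$\mathbb E\sum_{t<T}(1-\kappa_t)\le B\,\frac{2pQ}{1-e^{-\lambda_0/2}}\le B\Big(\frac12+\frac1{\lambda_0}\Big)\le C\mathcal E.\tag{11}$$

*Length of a phase.* For $j<B$, let $S_j$ be the clock time spent in phase $j$. At the start of the phase, $Y_j\le e^{\theta_0K}(N+Q)$. By (10), the product of $Y_j$ and $\exp(\lambda_0\cdot\text{elapsed clock time})$ is a supermartingale during the phase.

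If $S_j>s+1$ with $s\ge0$, then at the start of the last slot of the phase $Y_j>Q$ and the elapsed clock time exceeds $s$. The maximal inequality gives

$$\mathbb P(S_j>s+1)\le(1+4Np)e^{\theta_0K-\lambda_0s}\le e^{1-\lambda_0(s-\tau')}.$$

Using (9), we obtain

$$\sum_{j<B}\mathbb E(S_j-\tau)^+\le CB\sqrt{\tau/p}\le C\mathcal E.\tag{12}$$

*The last receiver.* Fix $0\le j<B$. If $x_i(\rho_j)\ge jK$, let $R_{ij}$ be the clock time from $\rho_j$ until $i$ is first inactive or finished. Otherwise put $R_{ij}=0$. In this interval $i$ accepts at most $F-jK$ packets. Optional stopping in (10) gives

$$\mathbb Ee^{\lambda(\theta)R_{ij}}\le e^{\theta(F-jK)}\qquad\text{for all }\theta>0.$$

So $R_j=\max_iR_{ij}$ satisfies $\mathbb P(R_j>f(F-jK,\ln N+v))\le e^{-v}$ for $v\ge0$. By (6), the excess $Z_j=(R_j-f(F-jK,\ln N))^+$ has $\mathbb EZ_j^2\le C\Gamma/p$. Therefore

$$\mathbb E\max_jZ_j\le\Big(\sum_j\mathbb EZ_j^2\Big)^{1/2}\le C\mathcal E.\tag{13}$$

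Take a receiver $i$ that finishes at time $T$, and the largest $j<B$ with $x_i(\rho_j)\ge jK$. This receiver is active in every slot from $\rho_j$ to $T-1$. Thus

$$\sum_{t<T}\kappa_t=S_1+\dots+S_j+R_{ij}\le\Gamma+\sum_{j'<B}(S_{j'}-\tau)^++\max_{j'}Z_{j'}.$$

By (11)–(13), $V^{LR}\le\Gamma+C\mathcal E$.

#### 3) Progress of an arbitrary policy in one slot

Suppose first that $\ell<5$. Then (6) gives $B(\tau-K/p)\le C\mathcal E$, so $\Gamma\le f(F,\ln N)+C\mathcal E$ by superadditivity. The lower bound in (2) follows from $V^*\ge m(F,N)$ and Lemma 2.

From now on let $\ell\ge5$, so that $Np=e^\ell\ge\ell^3$. Put

$$\sigma=\ell^{-3},\qquad n=\lfloor Np\sigma\rfloor,\qquad M=\lfloor N/n\rfloor,\qquad\gamma=240/\sqrt\ell.$$

These numbers satisfy

$$n\ge1,\qquad|\sqrt{\ln n}-\sqrt\ell|\le3,\qquad\max\{125,4/p,\ell\}\le M\le N.\tag{14}$$

Fix an integer $1\le z\le F$. Among its first $z$ packets, receiver $i$ still lacks

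$$d_{ij}(x)=\big(\min\{jK,z\}-\max\{x_i,(j-1)K\}\big)^+$$

packets of batch $j$. Let $A$ be a uniformly random set of $n$ receivers, independent of everything else. Define the deterministic functions

$$H_j(x)=\mathbb E\max_{i\in A}\mathrm{NB}_i(d_{ij}(x)),\qquad H=\sum_{j=1}^BH_j.$$

**Lemma 3.** *For any state and any rule that selects the batch from the current channel states, the expected decrease of $H$ in one slot is at most $1+\gamma\,\mathbb Ew/(Np)$, where $w$ is the waste of that slot.*

*Proof.* Number the receivers so that $x_1\le\dots\le x_N$, and let $c_i$ indicate that $i$ is connected. *Group $j$* is the set of receivers with ID $j$.

Sending batch $j$ changes only $H_j$. Let $\Delta_j\ge0$ be the resulting decrease, with $\Delta_{B+1}=0$. It depends only on the channels of group $j$. For $d\ge1$, the variable $1+\mathrm{NB}(d-c_i)$ has the law of $\mathrm{NB}(d)$. Hence $\mathbb E\Delta_j\le1$. Put $\xi_j=\Delta_j-\mathbb E\Delta_j$.

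*Step 1: influence of one channel.* Reveal the channels in the order $c_N,\dots,c_1$, and consider the Doob martingale of $\Delta_j$. Its increment at $i$ is $(c_i-p)a_i$, where $a_i=0$ unless $i$ is in group $j$ and $d=d_{ij}\ge1$.

In the latter case, let $W$ be the maximum of the variables $\mathrm{NB}_k$ over $k\in A\setminus\{i\}$, evaluated at the updated deficits, with $\max\emptyset=0$. We condition on the channels already revealed and average over the others. Since a geometric variable is memoryless,

$$a_i=\mathbb E\Big[\mathbf 1_{i\in A}\big(\max\{W,\mathrm{NB}_i(d)\}-\max\{W,\mathrm{NB}_i(d-1)\}\big)\Big]=\frac1p\,\mathbb P\big(i\in A,\ \mathrm{NB}_i(d)>W\big).$$

This is at most $n/(Np)\le\sigma$.

For $k<i$ we have $d_{kj}\ge d$, and $c_k$ has not been revealed. The updated variable of $k$ therefore stochastically dominates $\mathrm{NB}(d)-1$. Let $\zeta_1,\dots,\zeta_i$ be independent copies of $\mathrm{NB}(d)$. Then

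$$\begin{aligned}pa_i&\le\mathbb P(i\in A,\ \zeta_i>\zeta_k-1\text{ for all }k\in A\text{ with }k<i)\\&\le q^{-1}\,\mathbb P(i\in A,\ \zeta_i>\zeta_k\text{ for all }k\in A\text{ with }k<i)\le\frac1{qi}.\end{aligned}$$

The second inequality uses $\mathbb P(\zeta_i>t)\ge q\,\mathbb P(\zeta_i>t-1)$. The third holds because the indices $1,\dots,i$ are exchangeable, and at most one of them is the strict maximizer within $A\cap\{1,\dots,i\}$.

So $0\le a_i\le b_i:=\min\{\sigma,1/(pqi)\}$. Put $v_j=pq\sum_{i\in\text{group }j}b_i^2$. Then

$$\sum_jv_j\le pq\int_0^\infty\min\{\sigma,1/(pqs)\}^2\,ds=2\sigma.$$

*Step 2: concentration.* Apply $e^s\le1+s+s^2$, valid for $|s|\le1$, to each martingale increment. This gives $\mathbb Ee^{\pm\xi_j/\sqrt\sigma}\le e^{v_j/\sigma}\le1+4v_j/\sigma$. Define

$$\eta=2/\sqrt\ell,\qquad\psi_j=\frac{\cosh(\xi_j/\sqrt\sigma)-1}{Np}.$$

We have $\cosh(\eta/\sqrt\sigma)-1=\cosh(2\ell)-1\ge Np$. By convexity, $\psi_j\ge|\xi_j|/\eta$ whenever $|\xi_j|\ge\eta$. Hence

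$$|\xi_j|\le\eta(1+\psi_j),\qquad\mathbb E\psi_j\le\frac{4v_j}{\sigma Np}.\tag{15}$$

*Step 3: the gain from choosing a batch.* Let $u$ be the selected batch. Let group $J$ be a largest group, possibly the finished one, and write its size as $(1-\varepsilon)N$. Let $\mathcal O$ be the event that some receiver outside group $J$ is connected, and let $\mathcal D=\mathcal O\cap\{u\ne J\}$. The event $\mathcal O$ has probability at most $Np\varepsilon$ and is independent of the channels of group $J$.

Outside $\mathcal D$ we have $\Delta_u\le\Delta_J\le1+\xi_J$. On $\mathcal D$ we have $\Delta_u\le1+\xi_J+|\xi_J|+|\xi_u|$. By (15),

$$\Delta_u\le1+\xi_J+\eta\Big(2\cdot\mathbf 1_{\mathcal D}+\mathbf 1_{\mathcal O}\,\psi_J+\sum_{j\ne J}\psi_j\Big).$$

Since $v_J\le2\sigma$ and $\sum_{j\ne J}v_j\le Np\varepsilon\sigma^2$, it follows that

$$\mathbb E\Delta_u\le1+\eta\big(2\mathbb P(\mathcal D)+12\varepsilon\big).\tag{16}$$

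*Step 4: comparison with the waste.* Put $\omega=\mathbb Ew/(Np)$ and $X=\sum_ic_i$. Two receivers in different groups cannot both be served. So there are at most $2wX$ ordered pairs of connected receivers in different groups.

There are at least $N^2\varepsilon$ ordered pairs $(i,k)$ in different groups. For each of them, Jensen's inequality gives $\mathbb E[c_ic_k/X]\ge p^2/(2+Np)$, with $0/0=0$. Thus $\mathbb Ew\ge Np\varepsilon/4$, that is, $\varepsilon\le4\omega$.

On $\mathcal D$, the waste is at least the number $X_J$ of connected receivers in group $J$. If $\varepsilon\le1/2$, Chebyshev's inequality gives $\mathbb P(X_J<Np/4)\le8/(Np)$, and so

$$\mathbb P(\mathcal D)\le\mathbb P(w\ge Np/4)+\mathbb P(\mathcal O)\,\mathbb P(X_J<Np/4)\le4\omega+8\varepsilon.$$

The bound $\mathbb P(\mathcal D)\le4\omega+8\varepsilon$ is trivial if $\varepsilon>1/2$. Now (16) gives $\mathbb E\Delta_u\le1+120\eta\omega=1+\gamma\omega$. ∎

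#### 4) Lower bound for an arbitrary policy

Fix a policy $\pi$. Let $\rho$ be the first time at which at most $M$ receivers have $x_i<z$. Put

$$\bar d=\frac1M\sum_i(z-x_i(\rho))^+,\qquad U=\mathbb E[\rho+\bar d/p].$$

Bounding each maximum in $H$ by a sum gives $H(x(\rho))\le(n/N)M\bar d/p\le\bar d/p$. Also $\sum_ix_i(\rho)\ge N(z-\bar d)$. Summing Lemma 3 over $t<\rho$ and using (1), we obtain

$$H(0)\le U+\gamma(U-z/p).\tag{17}$$

The batches divide the first $z$ packets into at most $B$ nonempty pieces, of sizes $k_j\le K$. Let $G=\sum_jf(k_j,\ell)$. By Lemma 2, (6) and (14),

$$H(0)=\sum_jm(k_j,n)\ge G-C\mathcal E.$$

By (5), $0\le G-z/p\le\sqrt{2\ell}\,\mathcal E$. Solving (17) for $U$ and using $1/(1+\gamma)\ge1-\gamma$, we get

$$U\ge G-\gamma(G-z/p)-C\mathcal E\ge G-C\mathcal E.\tag{18}$$

We next bound the time after $\rho$. There is a set of exactly $M$ receivers with $x_i(\rho)\le z$ that contains all those with $x_i(\rho)<z$. Indeed, either $\rho=0$ and $M=N$, or more than $M$ receivers were below $z$ one slot earlier.

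Each receiver in this set needs at least $\mathrm{NB}_i(z-x_i(\rho))+\mathrm{NB}'_i(F-z)$ further slots, where all these variables are independent given the past. Select the receiver with the largest second term, breaking ties uniformly. It is uniform on the set and independent of the first terms. Therefore

$$V^\pi\ge U+m(F-z,M).\tag{19}$$

It remains to choose $z$. Let $r$ attain the maximum in $\Gamma$, and put $k=rK\ell/\ln N\in(0,rK)$. Since $\ln N=\ell+\ln(1/p)$, homogeneity gives

$$\Gamma=(B-r)\tau+f(k,\ell)+f\big(rK-k,\ln(1/p)\big).\tag{20}$$

*Case 1: $rK\ge2$.* Choose an integer $k'\in[1,rK-1]$ with $|k'-k|\le1$, and let $z=(B-r)K+k'$. Subadditivity in the first argument gives $G\ge(B-r)\tau+f(k',\ell)$. By Lemma 2 and (14),

$$m(F-z,M)\ge f\big(rK-k',\ln(1/p)\big)-C\mathcal E.$$

Now (18)–(20) and (6) give $V^\pi\ge\Gamma-C\mathcal E$.

*Case 2: $r=K=1$.* Take $z=F$, so that $G=B\tau$. By (20) and (6),

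$$\Gamma\le G+\ln(1/p)/\Lambda+C\mathcal E.\tag{21}$$

If $p\ge1/2$, the middle term is at most 1, and (18) and (19) suffice.

Let $p<1/2$, and let $L\le M$ be the number of unfinished receivers at time $\rho$. Apply the argument for (19) to these $L$ receivers, separating off their last packet. It gives $V^\pi\ge U-1/p+\mathbb E\,m(1,L)$, where $m(1,0)=0$.

A slot that starts with more than $M$ unfinished receivers ends with fewer than $M/4$ with probability at most $e^{-M/8}$. This is Hoeffding's inequality for the number of disconnected receivers among $M$ of them. Hence $\mathbb P(L<M/4)\le e^{-M/8}\,\mathbb E\rho\le e^{-M/8}U$.

The variable $\mathrm{NB}(1)$ dominates an exponential variable of rate $\Lambda$. So $m(1,L)\ge(\ln L)/\Lambda\ge\ln(1/p)/\Lambda$ when $L\ge M/4$. By (14),

$$e^{-M/8}\ln(1/p)/\Lambda\le e^{-M/8}M\ln M\le1/M\le1/\ell.$$

Consequently

$$V^\pi\ge(1-1/\ell)U+\ln(1/p)/\Lambda-1/p.$$

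Lemma 1 gives $G/\ell\le9B/p\le9\mathcal E$. With (18) and (21), we again have $V^\pi\ge\Gamma-C\mathcal E$. This proves (2).

Finally, put $a=\Gamma/\mathcal E=\sqrt{p\Gamma/B}$. We have both $V^*\ge(1-C/a)\Gamma$ and $V^*\ge B/p=\Gamma/a^2$. Thus $V^*$ is at least an absolute positive multiple of $\Gamma$, and (2) gives $V^{LR}/V^*\le1+C/a$. By (4), $a^2\ge K+p\ell/\Lambda$, which proves (3). ∎

### C. Two receivers

For $N=2$, exact optimality holds in a stronger form than in [3]. The proof uses the relabelling coupling familiar from the work of Tassiulas and Ephremides [9].

**Theorem 2.** *Let $N=2$. Suppose that the numbers of connected receivers in successive slots form an arbitrary random sequence, unaffected by the decisions. Given this sequence, suppose that an independent fair coin picks the connected receiver in each slot that has exactly one. Then $\mathbb P(T^{LR}>t)\le\mathbb P(T^\pi>t)$ for every policy $\pi$ and every $t$.*

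*Proof.* Let $x_1\le x_2$ and $y_1\le y_2$ be the sorted states under $\pi$ and LR, with ties broken by label. Give both systems the same numbers of connected receivers. When only one is connected, let it have the same rank in both systems. Each system then has the correct channel law. We show by induction that

$$x_1\le y_1,\qquad x_1+x_2\le y_1+y_2.$$

The first inequality implies the theorem. We may assume $y_1<F$.

The first inequality could fail only if $x_1=y_1$ and the minimum of $x$ increases. Then rank 1 is connected, and LR serves it. If $y_2>y_1$, the minimum of $y$ increases too. If $y_2=y_1$, then $x=y$, both receivers must be connected, and LR serves both.

The sum under $\pi$ gains at most one more than the sum under LR. So the second inequality could fail only when the sums are equal, in which case $x_1\le y_1\le y_2\le x_2$. If $\pi$ serves both receivers, all four values have the same batch ID, and LR also serves both. If someone is connected and LR serves nobody, then only rank 2 is connected and $y_2=F$. Then $x_2=F$, and $\pi$ serves nobody either. ∎

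## IV. Comparison with Other Policies

We return to the i.i.d. channels of Section II.

### A. A counterexample to exact optimality

Let $B\ge2$. With positive probability LR reaches the state $(F-K-1,F-1,\dots,F-1)$. This happens if all receivers are connected for $F-K-1$ slots, and then all except the first are connected for $K$ slots.

Suppose that everyone is connected in the next slot. LR serves receiver 1 and leaves all $N$ receivers unfinished, so the expected remaining time is at least $m(1,N)$. Sending the last batch instead leaves only receiver 1, with expected remaining time $(K+1)/p$. Thus LR is strictly suboptimal whenever

$$m(1,N)>(K+1)/p.\tag{22}$$

For every $K$ and $p$, this holds for all large $N$. It already holds for $N=4$, $K=1$ and $p=0.1$:

$$m(1,4)=\frac4{1-q}-\frac6{1-q^2}+\frac4{1-q^3}-\frac1{1-q^4}=20.27\ldots>20.$$

This example also locates the gap in [4]. Lemma 1 and equation (3) there conclude that the receivers which are behind within a batch will finish last. With independent channels, they can overtake the others.

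### B. A matching loss for every $N\ge3$

**Theorem 3.** *For every $N\ge3$ and $p\in(0,1)$ there are $c>0$ and $K_0$ such that, for all $K\ge K_0$ and $B\ge2$,*

$$V^{LR}-V^*\ge cB\sqrt K,\qquad V^{LR}/V^*\ge1+c/\sqrt K.$$

The improved policy differs from LR only near batch boundaries. When two receivers lag and the slower one is disconnected, it serves the leaders.

*Proof.* Constants in this proof may depend on $N$ and $p$, but not on $B$ or $K$. The terms $o(1)$ refer to $K\to\infty$. Write $V(x)=V^{LR}(x)$, let $e_i$ be the unit vectors, and let $|\cdot|$ be the $\ell_1$ norm. For $x_i<F$, put $g_i(x)=V(x)-V(x+e_i)$.

#### 1) The value of one packet

Under common channels, LR preserves the coordinatewise order $x\le y$. To see this, suppose that $x_i=y_i$ and that $i$ is served in state $x$. Every connected $k$ has $h(y_k)\ge h(x_k)\ge h(x_i)=h(y_i)$, so $i$ is also served in state $y$.

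Hence $V$ is nonincreasing. Waiting for a slot in which only $i$ is connected then shows that

$$0\le g_i(x)\le1/(pq^{N-1}).\tag{23}$$

Fix $1\le j<B$, and let $\mathbf b=(jK,\dots,jK)$. Suppose that $K\ge8$ and $0\le y_k\le K/4$ for all $k$. Starting from $\mathbf b+y$ or $\mathbf b+y+e_i$, all receivers keep the same ID for $\lfloor K/2\rfloor$ slots. Therefore

$$g_i(\mathbf b+y)=\mathbb E\,g_i(\mathbf b+y+S),$$

where $S$ has independent $\mathrm{Bin}(\lfloor K/2\rfloor,p)$ coordinates. By unimodality, the total variation distance between this binomial law and its unit shift equals its largest point mass, which is $O(K^{-1/2})$. With (23), this gives $g_i(\mathbf b+y)=g_i(\mathbf b)+O(|y|/\sqrt K)$.

By symmetry, $g_i(\mathbf b)$ does not depend on $i$. The one-slot equation for $V$ at $\mathbf b$ then reads $1=Np\,g_i(\mathbf b)+O(K^{-1/2})$. Thus

$$g_i(\mathbf b+y)=\frac1{Np}+O\Big(\frac{1+|y|}{\sqrt K}\Big).\tag{24}$$

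#### 2) States in which LR makes the wrong decision

Let $d=\lfloor\delta\sqrt K\rfloor$ for a small constant $\delta\in(0,1)$. Let $\mathcal G_j$ be the set of states with

$$jK-x_1\in[5d,10d],\qquad jK-x_2\in[1,4d],\qquad x_i-jK\in[0,3d]\quad(i\ge3).$$

Suppose that $x\in\mathcal G_j$ and that only receiver 1 is disconnected. LR moves to $x+e_2$. Sending batch $j+1$ moves to $x+e$, where $e=e_3+\dots+e_N$. We claim that, for small $\delta$ and large $K$,

$$V(x+e_2)-V(x+e)\ge\frac p{2N}.\tag{25}$$

Run LR from $x$, $x+e$ and $x+e_2$ with common channels for $t_0=\lfloor11d/p\rfloor$ slots. For large $K$, nobody completes batch $j+1$ in this time, and all three runs stay within $O(d)$ of $\mathbf b$. Receivers with ID $j$ are served whenever they are connected. So, with probability $1-o(1)$ uniformly on $\mathcal G_j$, in the run from $x$ receiver 2 reaches $jK$ strictly before receiver 1, and both do so by time $t_0$.

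The runs from $x$ and $x+e$ have identical batch IDs throughout. Their difference remains $e$.

The runs from $x$ and $x+e_2$ differ by $e_2$ until the slot in which receiver 2 is connected for the $(jK-x_2)$-th time. There are two possibilities in that slot.

- If receiver 1 is connected and still has ID $j$, both runs send batch $j$, and they merge.
- Otherwise the run from $x+e_2$ sends batch $j+1$. It keeps its lead at receiver 2, and gains a lead of one at each other connected receiver.

Afterwards the batch IDs agree, so the difference does not change. It always has norm at most $N$. The index of the slot just described depends only on the channel of receiver 2. Hence the expected norm of the difference at time $t_0$ is $q(1+(N-2)p)+o(1)$.

We apply the Markov property at $t_0$, using (24) on the event of probability $1-o(1)$ above and (23) on its complement. This gives

$$\begin{aligned}V(x)-V(x+e)&=\frac{N-2}{Np}+O(\delta)+o(1),\\V(x)-V(x+e_2)&=\frac{q(1+(N-2)p)}{Np}+O(\delta)+o(1).\end{aligned}$$

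The numerators differ by $(N-2)(1-pq)-q\ge1-pq-q=p^2$. This proves (25), and we now fix $\delta$.

Let $\pi$ follow LR with one exception: for each $1\le j<B$, it sends batch $j+1$ when $x\in\mathcal G_j$ and only receiver 1 is disconnected. As for LR, $V^\pi<\infty$. Summing the expected decrease of $V(x(t))$ along the run of $\pi$, and using (25), we obtain

$$V^{LR}-V^\pi\ge\frac{qp^N}{2N}\;\mathbb E^\pi\#\Big\{t:x(t)\in\bigcup_j\mathcal G_j\Big\}.\tag{26}$$

#### 3) The number of visits to these states

Under LR, once everyone has decoded batch $j-1$, all receivers with ID $j$ are served whenever they are connected. Together with (26), this gives

$$V^\pi\le V^{LR}\le B\,m(K,N)\le F/p+BN\sqrt K/p.\tag{27}$$

By (1), the expected total waste under $\pi$ is at most $N^2B\sqrt K$. Call a slot *mixed* if the batch IDs are not all equal at its start. A mixed slot has expected waste at least $p^2$. So the expected number of mixed slots is at most $N^2B\sqrt K/p^2$.

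Under $\pi$, let $t_j$ now denote the first time at which $\min_ix_i=jK$, and put $s_j=\max_ix_i(t_j)-jK$. The $\min\{s_j,K\}$ slots just before $t_j$ are mixed. These sets of slots are disjoint, because $t_j-t_{j-1}\ge K$. With $D=4N^2/p^2$ and $K\ge D^2$, Markov's inequality gives

$$\sum_{j=1}^{B-1}\mathbb P(s_{j-1}\le D\sqrt K)\ge B-1-B/4\ge B/4.\tag{28}$$

Condition on the history up to $t_{j-1}$, and suppose that $s_{j-1}\le D\sqrt K$. Let $S_i$ count the connections of receiver $i$ in the next $\lfloor K/p\rfloor$ slots. By the central limit theorem, with probability bounded below by a positive constant,

$$jK-x_i(t_{j-1})-S_i\in\begin{cases}[8d,10d],&i=1,\\ [3d+1,4d],&i=2,\\ [1,d],&i\ge3.\end{cases}$$

On this event all receivers keep ID $j$ during these slots, so every connection is used.

Start counting slots afresh at the end of this period. With probability $1-o(1)$, each receiver is connected at least $d$ times in the first $\lfloor2d/p\rfloor$ slots, and at most $3d$ times in the first $\lfloor5d/(2p)\rfloor$ slots. While some receiver $i\ge3$ is below $jK$, the policy $\pi$ agrees with LR and serves that receiver whenever it is connected. The state therefore lies in $\mathcal G_j$ at all times from $\lfloor2d/p\rfloor$ to $\lfloor5d/(2p)\rfloor$.

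By (28), the expectation in (26) is at least a positive constant times $B\sqrt K$. This proves the first assertion of the theorem. The second follows, after decreasing $c$, because $V^*\le(N+1)BK/p$ by (27). ∎

**Corollary.** *There are absolute constants $c,C>0$ such that, for every $K\ge1$,*

$$1+\frac c{\sqrt K}\le\sup_{N,B,p}\frac{V^{LR}}{V^*}\le1+\frac C{\sqrt K}.$$

*Moreover, LR is optimal for all $B$, $K$ and $p$ if and only if $N\le2$.*

*Proof.* The upper bound is (3). For the lower bound, use Theorem 3 with $N=3$ and $p=1/2$ when $K\ge K_0$, and (22) for the finitely many smaller $K$. The last statement follows from Theorems 2 and 3, the case $N=1$ being trivial. ∎

## V. Conclusions

For batched RLNC broadcast over i.i.d. ON/OFF channels, LR is always optimal with two receivers, but not with three or more. Its worst-case relative loss against causal policies, over all numbers of receivers, file sizes and connectivity probabilities, has order exactly $1/\sqrt K$. For a fixed connectivity probability, the relative loss also vanishes as the number of receivers grows.

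The constant produced by our proof is large, and its best value remains open. So do the form of an exactly optimal policy for $N\ge3$ and the extension of Theorem 1 to receivers with unequal connectivity probabilities.

## References

[1] A. Eryilmaz, A. Ozdaglar, M. Médard, and E. Ahmed, "On the delay and throughput gains of coding in unreliable networks," *IEEE Trans. Inf. Theory*, vol. 54, no. 12, pp. 5511–5524, 2008.

[2] E. Skevakis and I. Lambadaris, "Decoding and file transfer delay balancing in network coding broadcast," arXiv:1603.07650, 2016.

[3] E. Skevakis and I. Lambadaris, "Optimal control for network coding broadcast," arXiv:1610.06974, 2016.

[4] E. Skevakis, I. Lambadaris, and H. Halabian, "Delay optimal scheduling for chunked random linear network coding broadcast," arXiv:1706.02328, 2017.

[5] E. Skevakis et al., "Scheduling for optimal file-transfer delay using chunked random linear network coding broadcast," *ACM Trans. Model. Perform. Eval. Comput. Syst.*, 2019, doi:10.1145/3340242.

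[6] B. T. Swapna, A. Eryilmaz, and N. B. Shroff, "Throughput-delay analysis of random linear network coding for wireless broadcasting," *IEEE Trans. Inf. Theory*, vol. 59, no. 10, pp. 6328–6341, 2013.

[7] Y. Yang and N. B. Shroff, "Throughput of rateless codes over broadcast erasure channels," arXiv:1207.7298, 2012.

[8] N. Xie and S. Weber, "Delay on broadcast erasure channels under random linear combinations," arXiv:1310.4412, 2013.

[9] L. Tassiulas and A. Ephremides, "Dynamic server allocation to parallel queues with randomly varying connectivity," *IEEE Trans. Inf. Theory*, vol. 39, no. 2, pp. 466–478, 1993.
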